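# The Coin Is the Worst Die: Exact Worst-Case Precision in Statistical Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking (SMC) estimates probabilities and expectations from samples. To fix the number of samples in advance, one must know how wide a confidence interval can become. Meggendorfer, Weininger and Wienhöft address this for a coin: the Clopper-Pearson interval is widest when half of the samples are successes.

We extend this from binary samples to arbitrary samples in $[0,1]$. The corresponding interval is Gaffke's, which equals the Clopper-Pearson interval on binary data and was recently proved sound. For every sample size $n\ge2$ and every confidence level of at least $\min\{1/2,1/\sqrt n\}$, we show that it is widest exactly on the balanced binary samples. Hence a bounded reward, or the mean of a die with any number of faces, needs no more samples than a coin. For the coin itself, we prove at every confidence level that the width increases strictly up to the middle. We also determine the exact range of confidence levels for which Gaffke's interval always lies inside the linearly interpolated Clopper-Pearson interval.

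## 1 Introduction

*Markov decision processes* (MDPs) describe systems that combine choice with chance. When their transition probabilities are unknown, *statistical model checking* replaces them by estimates from samples.

*PAC guarantees.* The user supplies a confidence budget $\delta$ and a precision $\varepsilon$. The answer should be an interval of width at most $\varepsilon$ that misses the true value with probability at most $\delta$. Since the width depends on the data, an a-priori sample count must cover the worst possible data.

*Sample efficiency: coins.* For a single transition probability, Meggendorfer, Weininger and Wienhöft [13] recommend the Clopper-Pearson interval [8]. Their Proposition 1, conjectured by Bu and Sun [6], states that its width is maximal when successes and failures are equally frequent. This is the basis of the sample counts in [7, Sec. 3.2].

*Sample efficiency: dice.* Many quantities of interest are bounded but not binary, for example the reward of a bounded run or the value of a random successor state. For these, Budde et al. [7, Sec. 4.1] fall back on Hoeffding's inequality when $\varepsilon$ is given. Since then, Vlassis and Thomas [17] have proved the soundness of Gaffke's interval [9, 12], and Ming et al. [14] have determined its asymptotic width. To our knowledge, its worst-case width at a finite sample size was not known.

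*Our contribution* is to determine this worst case.

*Firstly*, for all $\delta\in(0,1]$, the Clopper-Pearson width increases strictly up to the middle (Thm. 2).

*Secondly*, as our main result, the balanced binary samples remain the only worst case when $\{0,1\}^n$ is replaced by $[0,1]^n$, whenever $\delta\le\max\{1/2,\,1-1/\sqrt n\}$ (Thm. 3).

*Thirdly*, Gaffke's interval lies inside the interpolated Clopper-Pearson interval for all samples if and only if $\delta\le\delta^*\approx0.569$. In this range, the Clopper-Pearson width is strictly concave in the number of successes (Thm. 4).

*Relevance.* For $\delta=0.05$ and $\varepsilon=0.02$, the a-priori count for a variable in $[0,1]$ drops from Hoeffding's 18 445 samples to 9 701 (Sec. 3.3). Our results also bear on soundness. The argument for [13, Prop. 1] uses an inequality that can fail (Rem. 1), and Thm. 2 establishes that proposition without it.

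## 2 Preliminaries

Throughout, $n\ge1$ is the number of samples, $N=n+1$ and $h=\lfloor n/2\rfloor$. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors.

### 2.1 Dirichlet Averages and Their Quantiles

Let $E_1,\dots,E_N$ be independent standard exponential variables and $D_i=E_i/\sum_l E_l$. For $v\in\mathbb R^N$ and $t\in(0,1)$, let $q_t(v)$ be the $t$-quantile of $\sum_i v_iD_i$. The function $q_t$ is symmetric, non-decreasing in each coordinate and 1-Lipschitz in the maximum norm. For $\lambda\ge0$ and $\mu\in\mathbb R$,

$$q_t(\lambda v+\mu\mathbf 1)=\lambda q_t(v)+\mu,\qquad q_t(\mathbf 1-v)=1-q_{1-t}(v).\tag{1}$$

Let $Q_j(t)$ be the value of $q_t$ at a vector of $j$ ones and $N-j$ zeros. Then $Q_0=0$ and $Q_N=1$. For $1\le j\le n$, $Q_j(t)$ is the $t$-quantile of the $j$-th smallest of $n$ independent uniform variables. That variable has distribution function and density

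$$F_j(p)=\Pr[\mathrm{Bin}(n,p)\ge j],\qquad F_j'(p)=j\tbinom nj p^{j-1}(1-p)^{n-j}.$$

The *gaps* are $d_j(t)=Q_{j+1}(t)-Q_j(t)>0$ for $0\le j\le n$. By (1),

$$d_{n-j}(t)=d_j(1-t).\tag{2}$$

We omit $t$ when it is fixed.

### 2.2 Statistical Guarantees

For a sample $x\in[0,1]^n$ and $\delta\in(0,1]$, *Gaffke's interval* has endpoints and width

$$L(x)=q_{\delta/2}(x,0),\qquad U(x)=q_{1-\delta/2}(x,1),\qquad W(x)=U(x)-L(x).$$

By (1), $L(x)=1-U(\mathbf 1-x)$.

**Theorem 1 (From [17], in the form of [14, Thm. 4.1]).** *Let $X_1,\dots,X_n$ be independent with values in $[0,1]$ and common mean $\mu$, and let $\delta\in(0,1)$. Then $\Pr[L(X)\le\mu\le U(X)]\ge1-\delta$.*

We need Thm. 1 only for the statistical consequences in Sec. 3.3.

A binary sample with $k$ ones gives the *Clopper-Pearson interval*

$$[\underline p_k,\overline p_k]=[Q_k(\delta/2),\,Q_{k+1}(1-\delta/2)].$$

With $t=1-\delta/2$, its width is

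$$w_k=Q_{k+1}(t)+Q_{n-k+1}(t)-1=w_{n-k}.\tag{3}$$

A sample is *balanced* if it is binary with $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ ones.

> **Bounded Mean Sample Complexity Problem**
>
> **Input:** A confidence budget $\delta$ and a precision $\varepsilon$.
>
> **Output:** The least $n$ such that $W(x)\le\varepsilon$ for all $x\in[0,1]^n$.

## 3 Worst-Case Precision of the Estimates

We treat binary samples in Sec. 3.1 and general samples in Sec. 3.2, and derive sample counts in Sec. 3.3. The three theorems of this section are proved in App. C.

### 3.1 Estimating a Coin

**Theorem 2.** *For all $n\ge2$ and $\delta\in(0,1]$, we have $w_0<w_1<\dots<w_h$.*

So if the number of successes is confined to some range, the worst case is the count in that range closest to $n/2$.

*Remark 1.* The proof in [13, App. B.3] relies on the inequality $\overline p_{k+1}-\overline p_k\le\overline p_k-\overline p_{k-1}$. This does not hold for all $\delta\in(0,1]$. For $n=4$ and $\delta=1$, we have $(\overline p_0,\overline p_1,\overline p_2)\approx(0.1591,\,0.3857,\,0.6143)$, and the second increment exceeds the first. We therefore do not use [13, Prop. 1]. Thm. 4 shows that the inequality does hold for $\delta\le\delta^*$.

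### 3.2 Estimating a Die

For $n=1$, every sample has width $1-\delta/2$. For $n\ge2$, put

$$\delta_n=1-\tbinom{2h}{h}4^{-h}.$$

The subtracted term equals $\prod_{i=1}^h\frac{2i-1}{2i}\le\frac12$, and its square is at most $\prod_{i=1}^h\frac{2i-1}{2i+1}\le\frac1n$. Hence

$$\delta_n\ge\max\{1/2,\ 1-1/\sqrt n\}.$$

**Theorem 3 (Main result).** *Let $n\ge2$ and $0<\delta\le\delta_n$. Then*

$$W(x)\le w_h\qquad\text{for all }x\in[0,1]^n,$$

*with equality if and only if $x$ is balanced.*

Both endpoints can also be bounded in terms of the sum of the sample. For real $\sigma\in[0,n]$, define $\underline p_\sigma$ and $\overline p_\sigma$ by linear interpolation between consecutive integers. Let $\lambda^*\approx1.256$ be the positive solution of $e^\lambda=1+2\lambda$, and let $\delta^*=2e^{-\lambda^*}\approx0.569$.

**Theorem 4.** *If $0<\delta\le\delta^*$, then $\overline p_k$, $-\underline p_k$ and $w_k$ are strictly concave in $k\in\{0,\dots,n\}$. Moreover, for every $n$ and every $x\in[0,1]^n$,*

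$$[L(x),U(x)]\subseteq[\underline p_\sigma,\overline p_\sigma],\qquad\text{where }\sigma=\textstyle\sum_i x_i.$$

*If $\delta^*<\delta\le1$, then for every sufficiently large $n$ this inclusion fails for some $x$.*

### 3.3 Sample Complexity

Thm. 3 solves the problem of Sec. 2.2.

**Corollary 1.** *Let $\delta\le1/2$. Gaffke's interval has width at most $\varepsilon$ on all of $[0,1]^n$ if and only if $w_h\le\varepsilon$. Thus its worst-case sample complexity equals that of the Clopper-Pearson interval for a coin.*

For $\delta=0.05$ and $\varepsilon=0.02$, Budde et al. [7, Ex. 2] report 9 701 samples for Clopper-Pearson and 18 445 for Hoeffding's inequality. By Thm. 1 and Cor. 1, the smaller number suffices for every distribution on $[0,1]$.

*Consequences for MDPs.* Consider a finite MDP in which every path reaches an absorbing goal or sink state within $r$ steps. Let $\mathsf V(s)$ be the maximal probability of reaching a goal from $s$. Suppose the non-absorbing states have $M$ state-action pairs in total.

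For each such pair $(s,a)$, draw $n$ independent successors $s^a_1,\dots,s^a_n$. Put $\underline{\mathsf V}=\overline{\mathsf V}=\mathsf V$ on the absorbing states. Working backwards with budget $\delta/M$ per pair, define

$$\underline{\mathsf V}(s)=\max_a L\big(\underline{\mathsf V}(s^a_1),\dots,\underline{\mathsf V}(s^a_n)\big),\qquad \overline{\mathsf V}(s)=\max_a U\big(\overline{\mathsf V}(s^a_1),\dots,\overline{\mathsf V}(s^a_n)\big).$$

**Corollary 2.** *Let $\delta\le1/2$. With probability at least $1-\delta$, we have $\underline{\mathsf V}\le\mathsf V\le\overline{\mathsf V}$. For every sampling outcome, $\overline{\mathsf V}-\underline{\mathsf V}\le r\,w_h$, where $w_h$ is taken at budget $\delta/M$.*

*Proof.* Apply Thm. 1 to the true values $\mathsf V(s^a_i)$ of each pair and take a union bound. The first claim then follows by backward induction from the Bellman equation and the monotonicity of $L$ and $U$.

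For any $\underline x,\overline x\in[0,1]^n$, we have

$$U(\overline x)-L(\underline x)\le\|\overline x-\underline x\|_\infty+W(\underline x)\le\|\overline x-\underline x\|_\infty+w_h.$$

So each backward step adds at most $w_h$ to the width. ∎

Neither the budget nor the width depends on the number of successors of an action.

> **Key Takeaway**
>
> A sample count computed for a coin with the Clopper-Pearson interval also suffices for the mean of any variable in $[0,1]$, provided the samples are evaluated with Gaffke's interval.

## 4 Structural Results

The theorems above follow from two properties of $q_t$. Both hold at every level $t\in(0,1)$.

### 4.1 Using the Shape of the Gaps

**Proposition 1.** *For $0\le i<j<l\le n$, we have $d_j>\min\{d_i,d_l\}$.*

In other words, the sequence $Q_0,\dots,Q_N$ is first convex and then concave. This takes the place of the inequality in Rem. 1. The proof is in App. A.

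### 4.2 Using the Sum of the Sample

**Proposition 2.** *Let $\beta\in\mathbb R$ and $J(v)=q_t(v)-\beta\sum_i v_i$, and let $\gamma$ be the maximum of $J$ on $[0,1]^N$. If $\gamma>\max\{J(\mathbf 0),J(\mathbf 1)\}$, then every maximiser is binary. In particular, $J$ always attains its maximum at a binary vector.*

Consequently, for every affine function $\ell$,

$$Q_j\le\ell(j)\ \text{ for } 0\le j\le N\quad\Longrightarrow\quad q_t(v)\le\ell\big(\textstyle\sum_i v_i\big)\ \text{ for all }v\in[0,1]^N.\tag{4}$$

The proof is in App. B. It first shows that a maximiser has at most one fractional coordinate, and then excludes that coordinate by a differential identity.

## 5 Related Work and Extensions

The closest work is [13, Prop. 1], together with the hypothesis in [6]. Both concern binary samples. Thulin [16] gives asymptotic expansions for the expected Clopper-Pearson width.

*Bounded means.* Gaffke [9] proposed the underlying test, and Learned-Miller and Thomas [12] studied the interval. Ming et al. [14] show that it is asymptotically efficient but not admissible. Abraham [1] gives a fast algorithm for its endpoints.

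There are two other routes from bounded variables to coins. Bentkus' inequalities [3] compare their tails with binomial tails, but lose a constant factor in the confidence budget. The folklore device of replacing each $x_i$ by a coin of bias $x_i$ keeps the sample count, but adds external randomness and inflates the variance to that of a coin. Cor. 1 has neither drawback. It concerns a specific interval, and we do not claim that its count is minimal among all sound methods.

*Techniques.* Optimising a tail probability at a fixed parameter sum follows Hoeffding's work on non-identical coins [11]. Comparing partial derivatives through the mode of a density with additional exponential summands is an idea from Bock et al. [5] and Székely and Bakirov [15]. We use it in Step 2 of App. B.

At $t=1/2$, Prop. 1 and (2) show that the medians of uniform order statistics are convex in the rank up to the middle. This is a finite-$n$ counterpart of the convexity of gamma medians, due to Alzer [2] and to Berg and Pedersen [4].

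*Other ranges.* By (1), all results transfer to variables in an arbitrary bounded interval by rescaling.

## 6 Conclusion

The balanced binary sample is the worst case among all bounded samples, so the sample counts used for probabilities also serve for bounded expectations.

One range remains open. For $\delta_n<\delta\le1$, we have identified the worst binary sample, but have not proved that it is also worst among non-binary samples. This concerns only confidence levels below $\min\{1/2,1/\sqrt n\}$.

## A Proof of Proposition 1

### A.1 Comparing Neighbouring Quantiles

For $C^1$ functions $f,g$ on $[0,1]$ that vanish at $0$, put

$$\langle f,g\rangle=\iint_{u_1,u_2\ge0,\ u_1+u_2\le1}f'(u_1)g'(u_2)\,du_1du_2=\int_0^1f(u)\,g'(1-u)\,du.$$

This form is symmetric and bilinear. It is monotone in one argument whenever the other is non-decreasing. The function $\mathcal E(u)=e^u-1$ satisfies $\langle\mathcal E,\mathcal E\rangle=1$.

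For positive reals $a,m,z,\zeta$, define

$$K_{a,z}(u)=(1+u/z)^a-1,\qquad \rho_{a,m}(z,\zeta)=\langle K_{a,z},K_{m,\zeta}\rangle.$$

Note that $\rho_{a,m}$ is decreasing in $z$ and in $\zeta$.

**Lemma 1.** *Let $a,m\ge1$ be integers with $a+m=n$, and let $A,B,d>0$ with $A+d+B=1$. Then*

$$F_{a+1}(A+d)-F_a(A)=\tbinom na A^aB^m\big(\rho_{a,m}(A/d,B/d)-1\big).$$

*Proof.* Among $n$ independent uniform variables, let $\xi$ be the $a$-th smallest and $1-\eta$ the $(a+1)$-th smallest. The pair $(\xi,\eta)$ has density $\binom na am\,\xi^{a-1}\eta^{m-1}$ on the triangle $\xi,\eta\ge0$, $\xi+\eta\le1$. The left side equals

$$\Pr[\eta\ge B]-\Pr[\xi\le A]=\Pr[\xi>A,\ \eta\ge B]-\Pr[\xi\le A,\ \eta<B].$$

The last probability is $\binom naA^aB^m$. Substituting $\xi=A+d\cdot u_1$ and $\eta=B+d\cdot u_2$ shows that the one before it is $\binom naA^aB^m\rho_{a,m}(A/d,B/d)$. ∎

**Lemma 2.** *Fix $c\in\mathbb R$. For real $a>\max\{0,c\}$, let $\Phi^c_a=aK_{a,a-c}$, and let dots denote derivatives in $a$.*

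1. *For $u\in(0,1]$, we have $\ddot\Phi^c_a(u)>0$ and $\dot\Phi^c_a(u)\le\mathcal E(u)$.*
2. *If $c\le1/2$ and $a\ge2c$, then $\dot\Phi^c_a$ is non-decreasing in $u$.*
3. *If $c\ge1/2$, then $K_{a,a-c}>\mathcal E$ on $(0,1]$.*

*Proof.* Put $z=a-c$ and $\Lambda=a\ln(1+u/z)$, so that $\Phi^c_a(u)=ae^\Lambda-a$. Writing $a=(z+s)+(c-s)$ gives

$$a\Lambda=\int_0^u\frac{a^2}{z+s}\,ds=au+u\Big(c-\frac u2\Big)+\int_0^u\frac{(c-s)^2}{z+s}\,ds.\tag{5}$$

For $c\ge1/2$, this shows $\Lambda>u$, which is item 3.

By (5), the second derivative $\partial_a^2(a\Lambda)$ is positive. Hence

$$\ddot\Phi^c_a(u)=e^\Lambda\big(\partial_a^2(a\Lambda)+a\dot\Lambda^2\big)>0.$$

The derivative of a convex function is at most its asymptotic slope, and $\Phi^c_a(u)/a\to\mathcal E(u)$ as $a\to\infty$. This proves item 1.

Finally, $\partial_u\Phi^c_a=\frac{a^2}z(1+u/z)^{a-1}$. Using $\ln(1+u/z)\ge u/(z+u)$, its logarithmic derivative in $a$ is

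$$\frac2a-\frac1z+\ln\Big(1+\frac uz\Big)-\frac{(a-1)u}{z(z+u)}\ \ge\ \frac{a-2c}{az}+\frac{(1-c)u}{z(z+u)}.$$

This is non-negative under the assumptions of item 2. ∎

### A.2 The Gaps Have No Local Minimum

It suffices to show $d_a>\min\{d_{a-1},d_{a+1}\}$ for $1\le a\le n-1$. Indeed, $d_{a-1}\ge d_a$ then implies $d_a>d_{a+1}$. So the gaps first increase strictly and, after at most one tie, decrease strictly.

Suppose instead that $d:=d_a\le\min\{d_{a-1},d_{a+1}\}$. Put

$$m=n-a,\quad A=Q_a,\quad B=1-Q_{a+1},\quad c=a-A/d,\quad \tilde c=m-B/d.$$

Since $A\ge d_{a-1}\ge d$ and $B\ge d_{a+1}\ge d$, we have $c\le a-1$ and $\tilde c\le m-1$. For $\tau\in(-1,1)$, we may thus define $\Phi=\Phi^c_{a+\tau}$, $\tilde\Phi=\Phi^{\tilde c}_{m-\tau}$ and

$$\begin{aligned}\Gamma(\tau)&=\langle\Phi,\tilde\Phi\rangle-(a+\tau)(m-\tau)\\&=(a+\tau)(m-\tau)\big(\rho_{a+\tau,m-\tau}(A/d+\tau,\,B/d-\tau)-1\big).\end{aligned}$$

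Lemma 1 gives $\Gamma(0)=0$.

*Both boundary limits of $\Gamma$ are at most zero.* Consider $\tau\to-1$.

- If $a\ge2$, then $A-d\ge Q_{a-1}>0$. By Lemma 1, the limit has the sign of $F_a(A)-F_{a-1}(A-d)\le0$.
- If $a=1$, then $c\le0$, so $0\le K_{a+\tau,\,a+\tau-c}\le\mathcal E$. Hence $\rho$ stays bounded and the limit is $0$.

The limit $\tau\to1$ is analogous. If $m\ge2$, then $A+2d\le Q_{a+2}<1$, and the limit has the sign of $F_{a+2}(A+2d)-F_{a+1}(A+d)\le0$. If $m=1$, the limit is $0$.

*The function $\Gamma$ is strictly convex.* If both $c$ and $\tilde c$ were at least $1/2$, Lemma 2(3) would give $\Gamma(0)>0$. The two play symmetric roles, so assume $c<1/2$.

Then $a+\tau\ge2c$, because either $a\ge2$, or $a=1$ and $c\le0$. By Lemma 2(2), $\dot\Phi$ is non-decreasing. Lemma 2(1) now gives

$$\langle\dot\Phi,\dot{\tilde\Phi}\rangle\le\langle\dot\Phi,\mathcal E\rangle\le\langle\mathcal E,\mathcal E\rangle=1.$$

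Since $\Phi$ and $\tilde\Phi$ are strictly increasing in $u$,

$$\Gamma''=\langle\ddot\Phi,\tilde\Phi\rangle+\langle\Phi,\ddot{\tilde\Phi}\rangle+2\big(1-\langle\dot\Phi,\dot{\tilde\Phi}\rangle\big)>0.$$

Strict convexity and the boundary limits force $\Gamma(0)<0$, a contradiction. ∎

## B Proof of Proposition 2

### B.1 Derivatives of the Quantile

For a real vector $c$ with entries of both signs, let $f_c$ be the density of $\sum_l c_lE_l$. We write $f_{c,b}$, $f_{c,b,b'}$ and so on when further coefficients are appended, each with a new independent exponential.

These densities are positive on $\mathbb R$. They are log-concave, being convolutions of log-concave densities. The characteristic function of $f_c$ is $\varphi_c(\omega)=\prod_l(1-\mathrm ic_l\omega)^{-1}$. By Fourier inversion, where at least $k\ge2$ coefficients are non-zero, the density and its first $k-2$ derivatives are jointly continuous in the argument and the coefficients.

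If $c$ has at least three non-zero entries, comparing characteristic functions gives

$$f_{c,b}=f_{c,b,b'}+b'f'_{c,b,b'},\qquad\text{and hence}\qquad f_{c,b'}-f_{c,b}=-(b'-b)f'_{c,b,b'}.\tag{6}$$

Let $H(c)=\Pr[\sum_lc_lE_l>0]$. The inversion formula [10] reads

$$H(c)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi_c(\omega)}{\omega}\,d\omega.$$

Differentiating under the integral shows that $H$ is $C^1$ wherever $c$ has entries of both signs, with $\partial_lH(c)=f_{c,c_l}(0)$.

For non-constant $v$, the quantile is determined by $H(v-q_t(v)\mathbf 1)=1-t$. By the implicit function theorem, $q_t$ is $C^1$ there, and

$$\theta_l:=\partial_lq_t(v)=\frac{f_{c,c_l}(0)}{\sum_if_{c,c_i}(0)}>0,\qquad\text{where }c=v-q_t(v)\mathbf 1.\tag{7}$$

Differentiating (1) in $\mu$ and $\lambda$ gives

$$\textstyle\sum_l\theta_l=1,\qquad\sum_l\theta_lv_l=q_t(v).\tag{8}$$

### B.2 A Maximiser Has at Most One Fractional Coordinate

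From now on, assume $\gamma>J(\mathbf 0)=0$ and $\gamma>J(\mathbf 1)=1-N\beta$, and let $v$ be a maximiser.

*Step 1: $v$ contains a zero and a one.* Write $v=\lambda v^\circ+\mu\mathbf 1$ with $\mu=\min v$, $\lambda=\max v-\min v$ and $v^\circ\in[0,1]^N$. By (1),

$$\gamma=J(v)=\lambda J(v^\circ)+\mu J(\mathbf 1)+(1-\lambda-\mu)J(\mathbf 0).$$

This is a convex combination, so $\lambda=1$.

*Step 2: two fractional coordinates are impossible.* Suppose $0<v_i\le v_j<1$ with $i\ne j$, and let $v_l=1$. Take $c$ as in (7) and put $b=c_l$. Then $b>0$ and $b>c_j\ge c_i$. Maximality gives $\theta_j=\beta\le\theta_l$, that is,

$$f_{c,c_j}(0)\le f_{c,b}(0).\tag{9}$$

At least three entries of $c$ are non-zero. Otherwise $c_j=0$, and $f_c$ is a two-sided exponential density with mode $0$. Then $f_{c,b}(0)=\mathbb E f_c(-bE_1)<f_c(0)=f_{c,c_j}(0)$, contradicting (9).

Put $g_1=f_{c,c_j,c_i}$, $g_2=f_{c,c_j,b}$ and $g=f_{c,c_j,c_i,b}$. The function $g$ is $C^2$. By (6) and (9),

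$$g_2'(0)\le0,\qquad g_1=g+bg',\qquad g_2=g+c_ig'.$$

Log-concavity of $g$ yields

$$g_1g_2'-g_1'g_2=(b-c_i)(g'^2-gg'')\ge0.$$

We claim that $g_1'(0)<0$. If not, the last inequality forces $g_1'(0)=g_2'(0)=0$. Since $b\ne c_i$, this gives $g'(0)=0$ and so $g_1(0)=g(0)$. But $0$ is then a mode of the log-concave density $g_1$, so $g(0)=\mathbb E g_1(-bE_1)<g_1(0)$. This contradiction proves the claim.

Now replace $(v_i,v_j)$ by $(v_i-\eta,v_j+\eta)$. By (6) and (7), $dJ/d\eta=\theta_j-\theta_i$ is a positive multiple of

$$-(v_j-v_i+2\eta)\,f'_{c,c_i,c_j}(0),$$

where $c$ depends continuously on $\eta$. By the claim, this is positive for all small $\eta>0$, contradicting maximality.

### B.3 Excluding the Last Fractional Coordinate

Suppose $v$ consists of $a\ge1$ ones, $m\ge1$ zeros and one entry $y_0\in(0,1)$. Thus $a+m=n$. The partial derivative of $q_t$ in the fractional entry equals $\beta$, so $\beta>0$.

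Put $A=\gamma+a\beta$ and $B=1-A-\beta$. Then $q_t(v)=A+\beta y_0$. By (8), $A$ is the sum of the $\theta_l$ over the ones, and $B$ is their sum over the zeros. Together with the two assumptions on $\gamma$, this gives

$$A>a\beta,\qquad 0<B<m\beta.\tag{10}$$

*Step 3: a function of one variable.* Let $Z$ be the total weight $\sum D_l$ of the ones, and let $D$ be the weight of the fractional entry. Their joint density is proportional to $Z^{a-1}(1-Z-D)^{m-1}$. For $y\in[0,1]$, put $\bar y=1-y$ and

$$\phi(y)=\Pr[Z+yD>A+\beta y].$$

Since $J\le\gamma$, we have $\phi(y)\le1-t=\phi(y_0)$. With the substitution $s=D-\beta$, the derivative $\phi'(y)$ is a constant positive multiple of

$$\psi(y)=\int_{-\beta}^{r}s\,G\,ds,$$

where

$$G=X^{a-1}Y^{m-1},\qquad X=A-ys,\qquad Y=B-\bar ys,\qquad r=\min\{A/y,\,B/\bar y\}.$$

The function $\psi$ is continuous on $[0,1]$ and smooth away from $y^*=A/(A+B)$. Direct integration shows that $\psi(0)$ has the sign of $B-m\beta$ and $\psi(1)$ has the sign of $A-a\beta$. By (10),

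$$\psi(0)<0<\psi(1).\tag{11}$$

*Step 4: the slope of $\psi$ at its zeros.* Let $y\in(0,1)\setminus\{y^*\}$ satisfy $\psi(y)=0$. Write

$$M_k=\int_{-\beta}^rs^kG\,ds,\qquad G_0=G|_{s=-\beta},\qquad u=A+\beta y,$$

$$C=ayB+m\bar yA,\qquad \Delta=A\bar y-By=(1-\beta)(y^*-y).$$

Thus $M_1=0$. The polynomial $G$ is homogeneous of degree $n-2$ in $(X,Y)$. Moreover, $X+Y=1-\beta-s$ and $X\bar y-Yy=\Delta$. Euler's identity therefore gives

$$\Delta\,\partial_yG=-s\big((1-\beta-s)\,\partial_sG+(n-2)G\big).$$

We insert this into Leibniz' rule for $\psi'$ and integrate by parts. The boundary terms at $s=r$ cancel, because $\Delta\,r'=r(1-\beta-r)$ on both sides of $y^*$. What remains is

$$\Delta\,\psi'(y)=\beta^2G_0+2(1-\beta)M_1-(n+1)M_2.\tag{12}$$

Next, $\partial_s(X^aY^m)=-(C-ny\bar ys)G$. The product $X^aY^m$ vanishes at $s=r$ and equals $u(1-u)G_0$ at $s=-\beta$. Integrating the $s$-derivatives of $X^aY^m$ and of $(s+\beta)X^aY^m$, and using $M_1=0$, we obtain

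$$u(1-u)G_0=CM_0,\qquad (n+1)y\bar yM_2=(\beta C-AB)M_0.\tag{13}$$

Define

$$P(y)=u(1-u)-\beta y\bar y=AB+\beta(A\bar y^2+By^2)>0.$$

Substituting (13) into (12) gives

$$\Delta\,\psi'(y)=\frac{M_0}{u(1-u)y\bar y}\big((AB-\beta C)P+AB\beta y\bar y\big)=\frac{M_0ABP}{u(1-u)y}\,R(y),$$

where

$$R(y)=\frac{A-a\beta}{A}\cdot\frac y{\bar y}+\frac{B-m\beta}B+\frac{\beta y}{P(y)}.$$

So at every zero $y\neq y^*$ of $\psi$, the slope $\psi'(y)$ has the sign of $(y^*-y)R(y)$.

The function $R$ is strictly increasing on $(0,1)$. Its first term increases by (10). Its last term increases because

$$P-yP'=A(1-A)-\beta(1-\beta)y^2\ge(A-\beta)B>0.$$

*Step 5: the contradiction.* As $y_0$ maximises $\phi$, we have $\psi(y_0)=0$ and $(y^*-y_0)R(y_0)\le0$. The latter is trivial if $y_0=y^*$, and follows from $\psi'(y_0)\le0$ otherwise. Two cases remain.

*Case I: $y_0\le y^*$ and $R(y_0)\le0$.* Then $\psi'<0$ at every zero in $(0,y_0)$. By (11), the first such zero would have $\psi'\ge0$, so there is none. Hence $\psi<0$ on $[0,y_0)$ and $\phi(0)>\phi(y_0)$.

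*Case II: $y_0\ge y^*$ and $R(y_0)\ge0$.* Then $\psi'<0$ at every zero in $(y_0,1)$. By (11), the last such zero would have $\psi'\ge0$, so there is none. Hence $\psi>0$ on $(y_0,1]$ and $\phi(1)>\phi(y_0)$.

Both cases contradict the maximality of $\phi(y_0)$. So $v$ is binary. ∎

## C Proofs for Sec. 3

### C.1 Two Consequences of Proposition 1

**Lemma 3.** *Let $1\le a\le n-1$ and $Q_a\ge ad_a$. Then $d_a>d_{a+1}>\dots>d_n$. The line $\ell(s)=Q_a+(s-a)d_a$ satisfies $\ell(j)\ge Q_j$ for $0\le j\le N$, and $\ell(N)>1$.*

*Proof.* Since $Q_a=d_0+\dots+d_{a-1}$, there is a least $i<a$ with $d_i\ge d_a$. By Prop. 1, $d_j\ge d_a$ for $i\le j\le a$, and the gaps decrease strictly from index $a$ on.

Consider $\ell(j)-Q_j$, whose increments are $d_a-d_j$. It starts at $Q_a-ad_a\ge0$ and increases up to $j=i$. It is then non-increasing up to $j=a$, vanishes at $a$ and $a+1$, and increases strictly afterwards. ∎

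**Lemma 4.** *If $t\ge1/2$ and $0\le a<n/2$, then $d_a(t)\ge d_{n-a}(t)$.*

*Proof.* For $a=0$, this follows from (2), because $d_0=Q_1$ increases in $t$. So let $a\ge1$ and $m=n-a\ge a+1$.

We first show that $d_a$ is unimodal as a function of $t$. Fix $d\in(0,1)$ and put $A=Q_a(t)$. By Lemma 1, $d_a(t)\ge d$ holds if and only if

$$A<1-d\quad\text{and}\quad\rho_{a,m}(z,\zeta)\le1,\qquad\text{where }z=A/d,\ \ \zeta=(1-d-A)/d.$$

The integrand of $\rho_{a,m}$ is $\frac{am}{z\zeta}(1+u_1/z)^{a-1}(1+u_2/\zeta)^{m-1}$. It is log-convex in $A$, so $\rho_{a,m}$ is convex in $A$. Hence every superlevel set of $d_a$ is an interval.

Moreover, $d_a$ is smooth and tends to $0$ at both ends of $(0,1)$. It is therefore non-decreasing up to some $t_0\in(0,1)$ and non-increasing afterwards. If $1/2\le t\le t_0$, then $d_a(t)\ge d_a(1-t)=d_{n-a}(t)$, as required.

For $t\ge t_0$, put $z=Q_a/d_a$ and $\zeta=(1-Q_{a+1})/d_a$. The inequality $d_a'(t)\le0$ means $F'_{a+1}(Q_{a+1})\ge F'_a(Q_a)$. Inserting the densities, this reads

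$$\Theta_a(z)\ge\Theta_m(\zeta),\qquad\text{where }\Theta_k(z)=\frac zk\Big(1+\frac1z\Big)^k.$$

The logarithmic derivative of $\Theta_k$ is $\frac{z+1-k}{z(z+1)}$. So $\Theta_m$ is minimal at $m-1$, and

$$\Theta_a(z)\ge\Theta_m(m-1)=\Big(1+\frac1{m-1}\Big)^{m-1}\ge\Big(1+\frac1a\Big)^a=\Theta_a(a).$$

As $\Theta_a$ increases strictly on $(a-1,\infty)$, it follows that $z\notin(a-1,a)$ for all $t\in[t_0,1)$. Now $z$ is continuous in $t$ and tends to infinity as $t\to1$. Hence $z\ge a$ throughout $[t_0,1)$, and Lemma 3 gives $d_a>d_{n-a}$ there. ∎

### C.2 Proof of Theorem 2

Let $t=1-\delta/2\ge1/2$ and $0\le k<h$. Then $k<k+1<n-k$. By Prop. 1 and Lemma 4,

$$d_{k+1}>\min\{d_k,d_{n-k}\}=d_{n-k}.$$

By (3), $w_{k+1}-w_k=d_{k+1}-d_{n-k}>0$. ∎

### C.3 Proof of Theorem 3

Let $t=1-\delta/2$, $a=\lceil n/2\rceil$ and $\kappa=\binom{2h}h4^{-h}$. Then $a+h=n$, and the assumption on $\delta$ says $t\ge(1+\kappa)/2$.

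*Step 1: $Q_a\ge a/n$.* For even $n$, we have $F_a(a/n)=\Pr[\mathrm{Bin}(2h,1/2)\ge h]=(1+\kappa)/2$.

For odd $n$, we have $F_a(1/2)=1/2$ and $F_a'\le F_a'(1/2)=n\kappa$. Since $a/n=\frac12+\frac1{2n}$, this gives $F_a(a/n)\le(1+\kappa)/2$. In both cases, $F_a(a/n)\le t$.

*Step 2: $Q_a>ad_a$.* Suppose instead that $z=Q_a/d_a\le a$. By Step 1, $d_a\ge1/n$, and so

$$0<\zeta:=\frac{1-Q_{a+1}}{d_a}=\frac{1-Q_a}{d_a}-1\le h-1.$$

In particular, $h\ge2$. Lemma 1 and the monotonicity of $\rho$ give $\rho_{a,h}(a,h-1)\le\rho_{a,h}(z,\zeta)=1$. Applying Lemma 1 with $A=a/n$ and $d=1/n$, we get

$$F_{a+1}\big(\tfrac{a+1}n\big)\le F_a\big(\tfrac an\big).\tag{14}$$

On the other hand, $F_a(p)-F_{a+1}(p)=\binom nap^a(1-p)^h$. Integrating $F_{a+1}'$ from $\frac an$ to $\frac{a+1}n$ therefore yields

$$F_{a+1}\big(\tfrac{a+1}n\big)-F_a\big(\tfrac an\big)=\tbinom na\big(\tfrac an\big)^a\big(\tfrac hn\big)^h\Big(\int_0^1\big(1+\tfrac sa\big)^a\big(1-\tfrac sh\big)^{h-1}ds-1\Big).$$

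The integrand is strictly log-concave. It equals $1$ at $s=0$, and $(1+\frac1a)^a/(1+\frac1{h-1})^{h-1}\ge1$ at $s=1$. So the integral exceeds $1$, contradicting (14).

*Step 3: the bound.* Let $\ell$ be the line of Lemma 3 and $\sigma=\sum_ix_i$. By (4),

$$W(x)=U(x)+U(\mathbf 1-x)-1\le\ell(\sigma+1)+\ell(n-\sigma+1)-1.$$

Since $\ell$ is affine, the right side does not depend on $\sigma$. We evaluate it at $\sigma=h$. Both $h+1$ and $n-h+1$ belong to $\{a,a+1\}$, where $\ell$ agrees with $Q$. By (3), the right side equals $w_h$.

*Step 4: equality.* If $W(x)=w_h$, then $U(x)=\ell(\sigma+1)$. So $(x,1)$ maximises $J$ for $\beta=d_a$, with $\gamma=\ell(0)$. Step 2 gives $\gamma>J(\mathbf 0)$, and $\ell(N)>1$ gives $\gamma>J(\mathbf 1)$.

By Prop. 2, $x$ is binary, and by Thm. 2 it is balanced. Conversely, balanced samples have width $w_h$ by (3). ∎

### C.4 Proof of Theorem 4

Let $t=1-\delta/2$ and $\lambda=\ln(2/\delta)$. Then $d_0=Q_1=p$, where $p=1-e^{-\lambda/n}$.

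*The first two gaps.* If $p>1/2$, then $d_0>d_1$ trivially. If $p\le1/2$ and $n\ge2$, then $d_0>d_1$ is equivalent to $\Pr[\mathrm{Bin}(n,2p)\le1]<(1-p)^n$. With $r=p/(1-p)=e^{\lambda/n}-1\le1$, this becomes

$$(1-r)^{n-1}\big(1+(2n-1)r\big)<1.\tag{15}$$

Likewise, the reverse strict inequality is equivalent to $d_0<d_1$.

*Case I: $\delta\le\delta^*$.* Here $\lambda\ge\lambda^*>5/4$, since $e^{5/4}<7/2$. We show $d_0>d_1$.

For $n=1$, we have $p>1/2$. For $n=2$, (15) says $r>2/3$, which holds because $r>e^{5/8}-1$.

For $n\ge3$ and $p\le 1/2$, put $\mu=(n-\frac12)r$. Using $2n(\lambda-1)\ge\lambda$, we get

$$\mu\ge\lambda\Big(1-\frac1{2n}\Big)\Big(1+\frac\lambda{2n}\Big)\ge\lambda\ge\lambda^*.$$

Hence $(n-1)r\ge\frac45\mu>1$, and so $(n-1)(r+r^2/2)>\mu$. Since $1-r\le e^{-r-r^2/2}$, the left side of (15) is less than $e^{-\mu}(1+2\mu)\le1$.

Thus $d_0>d_1$, and Prop. 1 gives $d_0>d_1>\dots>d_n$. So $\overline p_k=Q_{k+1}$ and $-\underline p_k=\overline p_{n-k}-1$ are strictly concave, and so is their sum $w_k$.

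By concavity, each line through two consecutive points $(j,Q_j)$ lies on or above all these points. Now (4) gives $U(x)\le\overline p_\sigma$. It follows that $L(x)=1-U(\mathbf 1-x)\ge1-\overline p_{n-\sigma}=\underline p_\sigma$.

*Case II: $\delta^*<\delta\le1$.* Here $0<\lambda<\lambda^*$. As $n\to\infty$, the left side of (15) tends to $e^{-\lambda}(1+2\lambda)>1$. So for all large $n$ we have $d_0<d_1$, that is, $Q_2/2<d_1$.

Consider $x=(y,0,\dots,0)$. By symmetry and (8), $\partial U/\partial y=Q_2/2$ at $y=1$. For $y$ slightly below $1$, therefore,

$$U(x)=Q_2-(1-y)\,Q_2/2+o(1-y)>Q_2-(1-y)\,d_1=\overline p_y.$$

So the inclusion fails. ∎
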